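# Efficient multi-sample instrumental variable estimators with many change points and weakly identified regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear instrumental variable model whose coefficients change across $K$ regimes while the first stage stays the same. For $K=2$, Antoine, Boldea and Zaccaria (2024) showed that their two-sample GMM estimator is at least as efficient as split-sample GMM. We strengthen this comparison to an exact efficiency bound that holds against all estimators. We also let $K$ grow at a rate unrelated to the strength of the instruments, so that every regime may be weakly identified on its own. Only the full sample has to be near-weakly identified. We construct a closed-form estimator that is asymptotically normal and correctly centered for every linear combination of the regime coefficients, has consistent standard errors, and attains the bound. With two regimes, the variance of two-sample GMM equals the bound, and it never exceeds that of two-sample 2SLS, even under heteroskedasticity. With many regimes, two-sample GMM can be asymptotically biased or non-normal.

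## 1 Introduction

Structural relationships in macroeconomics are often allowed to differ across periods or states of the economy. When the regressors are endogenous, the usual approach is to run GMM on each regime separately, as in Andrews (1993). If the first stage does not change, this *split-sample estimator* wastes information. Hall, Han and Boldea (2012) use a full-sample first stage in a two-sample 2SLS estimator (TS2SLS). Antoine, Boldea and Zaccaria (2024), henceforth ABZ, propose a two-sample GMM estimator (TSGMM). Their main theorem shows that TSGMM is at least as efficient as split-sample GMM under near-weak identification, and compares it with TS2SLS under homoskedasticity.

That theorem does not say whether some other estimator does better. It also requires each regime to be long enough to identify its own coefficients. This fails when regimes are short or numerous, which is where a common first stage should help most. We address both points.

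First, we propose a *multi-sample GMM estimator* (MSGMM). It yields standard normal inference on any linear combination of the coefficients, *with no condition linking the number or length of the regimes to instrument strength*. The near-weak identification condition of ABZ is imposed on the full sample only.

Second, we derive the *exact local asymptotic minimax variance* and show that MSGMM attains it. The bound is the TSGMM variance formula with one correction: the information about the first stage is reduced by a posterior variance of the regime coefficients. The correction vanishes in the setting of ABZ. It also vanishes, for any number of regimes, when the coefficient path has bounded variation.

Third, we complete the ranking of the existing estimators. TSGMM is always at least as efficient as TS2SLS to first order. We also find the exact rank of its gain over split-sample GMM, which corrects a statement in ABZ.

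Several literatures are related. Dovonon, Atchadé and Doko Tchatoka (2022) give efficiency bounds under mixed identification strength for a parameter of fixed dimension. Kaji (2021) shows that efficient reduced-form estimation improves weakly identified estimators. Kasenally, Guan and Windmeijer (2026) develop efficient estimation when the outcome and the regressor are observed in different samples. Fernández-Val and Lee (2013) correct the bias in averages of many unit-specific GMM estimators, assuming that each unit is well identified.

Our construction borrows from work on the incidental parameter problem of Neyman and Scott (1948). Weighting a conditional score by a posterior mean goes back to Lindsay (1983, 1985) and, for errors in variables, Bickel and Ritov (1987). Strasser (1996) studies the associated bounds for nonrandom incidental parameters. Those papers estimate the common parameter. Our targets are combinations of the incidental parameters themselves, and in that respect we are closer to Zhang (2005), who treats sums of latent random variables. Approximating an efficient score with a growing set of moments follows Newey (1988).

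Section 2 sets up the model. Section 3 defines MSGMM and gives its limiting distribution. Section 4 contains the efficiency bound and the comparisons, and Section 5 concludes. All proofs are collected in the Appendix.

## 2 Framework and examples

The dates $1,\dots,T$ are divided into known consecutive regimes $I_1,\dots,I_K$. Regime $i$ has length $n_i\ge q$ and share $\lambda_i=n_i/T$, and it ends at fraction $\tau_i=\sum_{j\le i}\lambda_j$. For $t\in I_i$,
$$y_t=Z_{1t}'\theta_{z,i}+X_t'\theta_{x,i}+u_t,\qquad X_t'=Z_t'\Pi+v_t'.$$
There are $p_1$ exogenous regressors $Z_{1t}$ and $p_2$ endogenous regressors $X_t$. The $q\ge p=p_1+p_2$ instruments $Z_t$ have $Z_{1t}$ as their first entries. These dimensions are fixed, and everything else may depend on $T$.

Write $\theta_i=(\theta_{z,i}',\theta_{x,i}')'$, $\pi=\operatorname{vec}\Pi$, and $P=P(\pi)=[\Pi_z,\Pi]$ with $\Pi_z=[I_{p_1},0]'$. The reduced-form coefficient of $y_t$ on $Z_t$ is $\delta_i=P\theta_i$. With $|\cdot|$ the Euclidean norm, we measure identification strength by
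$$\mu=\sqrt T\,|\pi|,\qquad \mu_i=\sqrt{n_i}\,|\pi|,\qquad s_i=\frac{\mu_i}{1+\mu_i}.$$
In ABZ, $K=2$ and both $\mu_i$ diverge. Here only $\mu$ has to diverge, and the $\mu_i$ may stay bounded or tend to zero.

The parameter of interest is $c'\theta=\sum_ic_i'\theta_i$, for an arbitrary nonrandom $c=c_T\neq0$.

**Short episodes.** The coefficient in a recession or a brief policy regime corresponds to one nonzero $c_i$. The episode may be too short to identify the first stage even though the full sample does.

**Frequent changes.** If a slope is allowed to change every few years, its time average corresponds to $c_i=\lambda_ic_0$. Small biases in the regime estimates then accumulate relative to the standard error.

**Many groups.** The regimes may also be cohorts or sites with different treatment effects and a common take-up equation.

## 3 Multi-sample GMM estimators with known change points

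Let $\hat\gamma_i=(\hat\delta_i',\hat\pi_i')'$ be the OLS estimator of $\gamma_i=(\delta_i',\pi')'$ in regime $i$. Let $\Sigma_i$ be the asymptotic variance of $\sqrt{n_i}(\hat\gamma_i-\gamma_i)$, with estimator $\hat\Sigma_i$. Partition $\Sigma_i$ into $y$ and $x$ blocks and set
$$\Xi_i=\Sigma_{xx,i},\quad B_i=\Sigma_{yx,i}\Xi_i^{-1},\quad \Omega_i=\Sigma_{yy,i}-B_i\Sigma_{xy,i},\quad D_i=\theta_{x,i}'\otimes I_q-B_i.$$
Define $L(P,\Omega)=(P'\Omega^{-1}P)^{-1}P'\Omega^{-1}$ and $M(P,\Omega)=\Omega^{-1}[I-PL(P,\Omega)]$. These satisfy
$$LP=I,\qquad MP=0,\qquad L\Omega M=0,\qquad M\Omega M=M.\tag{3.1}$$
Let $L_i=L(P,\Omega_i)$, $M_i=M(P,\Omega_i)$ and $C_i=(n_iP'\Omega_i^{-1}P)^{-1}$. The variance bounds in this paper have the form
$$V(c;J)=V_0+T^{-1}d'J^{-1}d,\qquad V_0=\sum_ic_i'C_ic_i,\qquad d=\sum_iD_i'L_i'c_i.\tag{3.2}$$
Here $V_0$ is the variance when the first stage is known, and $J$ is the information about $\pi$ per observation. Two benchmarks are
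$$J_0=\sum_i\lambda_i\Xi_i^{-1},\qquad J_*=J_0+\sum_i\lambda_iD_i'M_iD_i.$$
The first uses only the first-stage regressions. The second also uses the overidentifying restrictions of every regime, with weights $D_i$. These weights depend on $\theta_{x,i}$, which a weak regime does not estimate consistently.

For a trial value $\tilde\pi$, let
$$z_i(\tilde\pi)=\hat\delta_i-\hat B_i(\hat\pi_i-\tilde\pi),\qquad \hat\theta_i(\tilde\pi)=L(P(\tilde\pi),\hat\Omega_i)\,z_i(\tilde\pi).$$
Call $\chi_i=(\tau_i,s_i,\Sigma_i)$ the *type* of regime $i$. For $\zeta\in\mathbb R^{p_2}$, list the functions $\cos\nu'(\chi,\zeta)$ and $\sin\nu'(\chi,\zeta)$ with rational frequency vectors $\nu$, in an order such that the $j$th has $|\nu|\le j$. Let $\varphi(\chi,\zeta)$ stack the first $k$ of them, and let $\nabla\varphi$ be its Jacobian in $\zeta$. MSGMM is computed in three steps.

1. **Preliminary estimates.** Set $\bar\pi=\sum_i\lambda_i\hat\pi_i$ and $\bar\theta_i=\hat\theta_i(\bar\pi)$. A bar on any other quantity means evaluation at $(\bar\pi,\bar\theta_i,\hat\Sigma_i)$. In particular, $\bar\varphi_i=\varphi(\bar\chi_i,\bar s_i\bar\theta_{x,i})$.

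2. **First stage.** Compute
$$\hat m=\sum_i\lambda_i\,\bar\varphi_i\otimes\bar M_iz_i(\bar\pi),\qquad \hat W=\sum_i\lambda_i\,\bar\varphi_i\bar\varphi_i'\otimes\bar M_i,$$
$$\hat\Gamma=\sum_i\lambda_i\left[\bar\varphi_i\otimes\bar M_i\bar D_i-(\bar s_i\nabla\bar\varphi_i\,\bar C_{xx,i})\otimes\bar M_i\right].$$
With $\hat\Lambda=\hat\Gamma'(\hat W+I/k)^{-1}$ and $\hat J=\bar J_0+\hat\Lambda\hat\Gamma$, set
$$\hat\pi=\bar\pi+\hat J^{-1}\Big[\sum_i\lambda_i\hat\Xi_i^{-1}(\hat\pi_i-\bar\pi)+\hat\Lambda\hat m\Big].$$
If $k=0$, the terms in $\hat\Lambda$ are omitted.

3. **Second stage.** Set $\hat\theta_i=\hat\theta_i(\hat\pi)$ and
$$\hat\sigma^2(c)=\bar V_0+T^{-1}\bar d'\hat J^{-1}(\bar J_0+\hat\Lambda\hat W\hat\Lambda')\hat J^{-1}\bar d.$$

Unlike TSGMM, the second stage uses the pooled first stage as its Jacobian. Because $L\Omega M=0$, functions of the noisy $\bar\theta_i$ remain valid instruments for the overidentifying residuals. The second term of $\hat\Gamma$ removes the effect of that noise through the identity of Stein (1981).

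In the assumptions and proofs, $C$ without a subscript denotes a constant.

**Assumption 1** (Identification in the full sample). $\mu\to\infty$, and the smallest singular value of $U=[\Pi_z,\Pi/|\pi|]$ is at least $1/C$.

For $\Pi=\Pi^0/r_T$, this is the condition $r_T=o(\sqrt T)$ of ABZ together with the usual rank condition.

**Assumption 2** (Size of the coefficients). $\sum_i\lambda_i|\theta_{x,i}|^2\le C$.

**Assumption 3** (Regularity of the reduced form). The eigenvalues of each $\Sigma_i$ lie in $[1/C,C]$. On a possibly enlarged probability space, there are independent $\xi_i\sim\mathcal N(0,\Sigma_i)$ such that
$$\Delta_i=|\sqrt{n_i}(\hat\gamma_i-\gamma_i)-\xi_i|+\|\hat\Sigma_i-\Sigma_i\|$$
satisfies $\sum_i\Delta_i^2=O_P(\varrho_T^2)$ for some $\varrho_T\to0$. We take $\varrho_T\ge1/\mu$.

Assumption 3 concerns only OLS regressions, so it does not restrict instrument strength. For fixed $K$, it follows by the usual coupling from a joint central limit theorem with independent limits and consistent variance estimators, which is what ABZ use.

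To give conditions for growing $K$, let $e_t=(u_t+v_t'\theta_{x,i},v_t')'$ and $h_t=e_t\otimes Z_t$. Let $Q_i=n_i^{-1}\sum_{I_i}EZ_tZ_t'$ and $S_i=\operatorname{Var}(n_i^{-1/2}\sum_{I_i}h_t)$.

**Proposition 1** (Primitive conditions). *Suppose that $Eh_t=0$, that $\|(Z_t,e_t)\|_{16}\le C$, and that $Q_i$ and $S_i$ have eigenvalues in $[1/C,C]$. Then Assumption 3 holds in each of the following cases.*

*(i) The observations are independent, and identically distributed within regimes; $\sum_in_i^{-1}\to0$; and $\hat\Sigma_i$ is White's estimator.*

*(ii) $(Z_t,e_t)$ is a function of the current and past values of an i.i.d. sequence $\varepsilon_t$. For some $a\in(0,1)$ and some functions $F_{ij}$,*
$$\|(Z_t,e_t)-F_{ij}(\varepsilon_t,\dots,\varepsilon_{t-j})\|_{16}\le Ca^j\quad\text{whenever } t-j,\ t\in I_i.$$
*Moreover, $\sum_in_i^{-1/2}=O(T^{-a'})$ for some $a'>0$, and $\hat\Sigma_i$ is the HAC estimator truncated at lag $\lceil\log^2T\rceil$.*

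With equal regimes, case (i) allows $K=o(T^{1/2})$, and case (ii) allows $K=O(T^{b})$ for any $b<1/3$. Since $\mu$ may diverge arbitrarily slowly, $K$ may be far larger than $\mu^2$, in which case every $\mu_i$ tends to zero.

**Theorem 1** (Asymptotic distribution of MSGMM). *Let Assumptions 1 to 3 hold, and let $k=k_T\ge0$ satisfy $k^A\varrho_T\to0$ for every $A>0$. For every sequence $c\ne0$, there is a nonrandom $\sigma^2(c)\le V(c;J_0)$ such that*
$$\frac{c'(\hat\theta-\theta)}{\sigma(c)}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\hat\sigma(c)}{\sigma(c)}\xrightarrow{p}1.$$

The theorem holds along all sequences, so the usual confidence intervals are uniformly valid. This includes coefficients that are not estimated consistently.

The choice of $k$ can be made from the data. Suppose that $\pi$ is bounded and $\sum_i\Delta_i^2$ vanishes at a polynomial rate in $T$. Take $k=\lfloor\upsilon+\log\bar\mu\rfloor$, where $\upsilon$ is an independent uniform draw on $[0,1]$. This equals $\lfloor\upsilon+\log\mu\rfloor$ with probability tending to one, and the theorem applies conditionally on $\upsilon$.

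## 4 Efficiency with many change points

### 4.1 The efficiency bound

Let $G_T$ be the distribution that puts mass $\lambda_i$ on $(\chi_i,\theta_{x,i})$. Fix a reference sequence $(\theta^*,\pi^*)$ that satisfies Assumption 1, with $\max_i|\theta^*_{x,i}|\le C$, $G_T\to G$ weakly, and $U\to U_\infty$. The two limits always exist along subsequences. The coefficients are nonrandom, and $G$ only records how they are spread over dates and types.

Draw $(\chi,\theta_x)\sim G$, with $\chi=(\tau,s,\Sigma)$. Form $\Xi$, $B$, $\Omega$, $D$ and $M=M(U_\infty,\Omega)$ from this draw, and add the signal
$$\zeta=s\theta_x+(1-s)f,\qquad f\mid\chi,\theta_x\sim\mathcal N\big(0,[(U_\infty'\Omega^{-1}U_\infty)^{-1}]_{xx}\big).\tag{4.1}$$
With $D^G=E[D\mid\chi,\zeta]$, define
$$J_G=E\big[\Xi^{-1}+D^{G\prime}MD^G\big]=\lim J_*-E\big[\operatorname{Var}(\theta_x\mid\chi,\zeta)\otimes M\big].\tag{4.2}$$
Let $\mathcal W_2$ be the quadratic Wasserstein distance. Holding the $\Sigma_i$ fixed, we use the neighborhoods
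$$\mathcal N_T(\varepsilon)=\{(\theta,\pi):\ \mathcal W_2(G_T,G)\le\varepsilon,\ |\pi-\pi^*|\le\varepsilon|\pi^*|\}.$$
They leave the $\theta_{z,i}$ unrestricted.

A *Gaussian design* is one in which the $\hat\gamma_i$ are sufficient, independent and exactly $\mathcal N(\gamma_i,\Sigma_i/n_i)$. Such a design exists for every choice of the $\Sigma_i$. To build it, cut regime $i$ into $l_i=\lfloor n_i/q\rfloor$ blocks that share an invertible $q\times q$ instrument matrix $\mathbf Z$, and set $Z_t=0$ on any remaining dates. Let the reduced-form errors of a block be $\mathbf Z\mathbf E$, with $\operatorname{vec}\mathbf E\sim\mathcal N(0,l_i\Sigma_i/n_i)$ independently across blocks. Then $\hat\gamma_i$ is the mean of an i.i.d. normal sample. The errors have finite-range dependence, so a bound for these designs applies to any estimator meant for heteroskedastic and autocorrelated data.

**Theorem 2** (Exact efficiency bound). *Let $c\neq0$ be any sequence. Let $\ell(x)$ be a bounded, continuous and nondecreasing function of $|x|$.*

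*(i) In a Gaussian design, for every estimator $\hat\psi$ and every $\varepsilon>0$,*
$$\liminf_{T\to\infty}\ \sup_{(\theta,\pi)\in\mathcal N_T(\varepsilon)}E_{\theta,\pi}\,\ell\!\left(\frac{\hat\psi-c'\theta}{V(c;J_G)^{1/2}}\right)\ \ge\ E\,\ell(\mathcal N(0,1)).$$
*Here $V_0$ and $d$ are evaluated at $(\theta,\pi)$. The estimator may depend on $G$, $\pi^*$ and the $\Sigma_i$.*

*(ii) In any design, suppose that the conditions of Theorem 1 hold with $k\to\infty$, that $\mathcal W_2(G_T,G)\to0$, and that $U\to U_\infty$. Then*
$$\limsup_{T\to\infty}\ \sigma^2(c)/V(c;J_G)\le1.$$
*In particular, MSGMM attains the bound in (i) as $\varepsilon\to0$, without knowledge of $G$.*

Formula (4.2) covers all strengths of the individual regimes. When $s=1$, the signal reveals the coefficient, and the regime's overidentifying restrictions are fully used. When $s=0$, only the part of the coefficient that is predictable from the type can be used.

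Other bounded, known characteristics of the regimes can be appended to $\chi_i$ with no change in the proofs. Doing so refines the neighborhoods, and the bound and the estimator change accordingly.

**Corollary 1** (When weak regimes cost nothing). *Along the reference sequence, $V(c;J_G)/V(c;J_*)\to1$ in each of the following cases:*

*(i) $\sum_i\lambda_i(1-s_i)\to0$, as in ABZ;*

*(ii) $\sum_i|\theta_{x,i+1}-\theta_{x,i}|\le C$;*

*(iii) $q=p$, or $\Sigma_i=\Phi_i\otimes Q^{-1}$ for a common $q\times q$ matrix $Q$;*

*(iv) the regimes with $c_i\ne0$ have total share tending to zero.*

*In cases (iii) and (iv), MSGMM is already efficient with $k=0$.*

Outside these cases the correction can matter. Take $p_1=0$, $p_2=1$, $q=2$, $\pi\propto(1,0)'$, $\Omega_i=I$, $B_i=0$ and $c_i=\lambda_i$. Let $\Xi_i^{-1}$ have unit diagonal and off-diagonal entry $r$. Then
$$\mu^2V(c;J_G)\to1+(E\theta_x)^2\left(1-\frac{r^2}{1+E\{E[\theta_x\mid\chi,\zeta]^2\}}\right)^{-1}.$$
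The limit of $\mu^2V(c;J_*)$ has $1+E\theta_x^2$ in the last denominator. It is strictly smaller, and hence not uniformly attainable, whenever $rE\theta_x\ne0$ and $\theta_x$ is not determined by $(\chi,\zeta)$.

### 4.2 Comparison with existing estimators

Let $V_{GMM}$, $V_{TS2SLS}$ and $V_{TSGMM}$ be the first-order variance matrices of the three estimators in ABZ, extended to $K$ regimes. For $K=2$, after scaling, they converge to the matrices in Theorem 1 of ABZ. Put
$$\Psi_i=\Omega_i+D_i\Xi_iD_i',\qquad \mathcal K_i=n_i^{-1}\Xi_iD_i'L(P,\Psi_i)'.$$

**Theorem 3** (Efficiency comparison). *For any positive definite $\Sigma_i$ and $Q_i$, and any $P$ of full column rank:*

*(i) $c'V_{TSGMM}\,c=V(c;J_*)$ for all $c$;*

*(ii) $V_{TSGMM}\le V_{TS2SLS}$ and $V_{TSGMM}\le V_{GMM}$;*

*(iii) $c'(V_{GMM}-V_{TSGMM})c=0$ if and only if $\mathcal K_ic_i$ does not depend on $i$. For $K=2$, the difference therefore has the rank of $[\mathcal K_1,\mathcal K_2]$.*

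By part (i) and Corollary 1(i), the variance of TSGMM equals the efficiency bound in the setting of ABZ. Part (ii) removes the homogeneity and homoskedasticity conditions from their comparison of TSGMM with TS2SLS.

Part (iii) corrects the rank and strictness claims in Theorem 2(i) of ABZ, while their weak inequality stands. Under their homogeneity assumption, $n_1\mathcal K_1=n_2\mathcal K_2$. There is then no gain for $c_i=\lambda_ic_0$, and the rank is at most $p$. For example, take $p_1=0$, $p_2=1$, $q=2$ and correlated homoskedastic errors. Their conditions for a positive definite difference hold, but the difference has rank one.

With many regimes, TSGMM need not deliver its first-order variance.

**Proposition 2** (TSGMM with many regimes). *Let $p_1=0$, $p_2=q=1$, $Z_t=\pm1$ and $\pi>0$, with $K\to\infty$ equal regimes and bounded coefficients. Let $(u_t,v_t)$ be i.i.d. normal with unit variances and correlation $\rho\in(-1,1)$, and let the $\Sigma_i$ be known.*

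*(i) Suppose $K/\mu\to\kappa\in(0,\infty)$. Then $\mu K^{-1}\sum_i(\hat\theta_i-\theta_i)$ has limit $\mathcal N(\kappa\rho,1)$ for two-step TSGMM with a split-sample first step. For MSGMM the limit is $\mathcal N(0,1)$.*

*(ii) Suppose $\mu_i=\nu$ is fixed. Even with the true weighting matrix, the TSGMM error $\hat\theta_1-\theta_1$ has a limit with no mean. For MSGMM the limit is $\mathcal N(0,(1-\rho^2)/\nu^2)$.*

## 5 Conclusion

With a common first stage, identification in the full sample is enough for normal and efficient inference on the coefficients of all regimes. We obtained the exact minimax variance and a closed-form estimator that attains it.

The results are asymptotic and take the change points as known. They do not cover bounded $\mu$, and they require regimes long enough for Assumption 3. In a design with extra structure, such as the changing second moments in Antoine and Boldea (2018), OLS may not be the best reduced-form estimator. Theorems 1 and 2(ii) apply to any replacement that satisfies Assumption 3.

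## References

Andrews, D. W. K. (1993). Tests for parameter instability and structural change with unknown change point. *Econometrica* 61, 821–856.

Antoine, B. and O. Boldea (2018). Efficient estimation with time-varying information and the New Keynesian Phillips Curve. *Journal of Econometrics* 204, 268–300.

Antoine, B., O. Boldea and N. Zaccaria (2024). Efficient two-sample instrumental variable estimators with change points and near-weak identification. arXiv:2406.17056, June 2024 version.

Bickel, P. J. and Y. Ritov (1987). Efficient estimation in the errors in variables model. *Annals of Statistics* 15, 513–540.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probability Theory and Related Fields* 178, 827–860.

Dovonon, P., Y. F. Atchadé and F. Doko Tchatoka (2022). Efficiency bounds for moment condition models with mixed identification strength. Working paper.

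Fernández-Val, I. and J. Lee (2013). Panel data models with nonadditive unobserved heterogeneity: estimation and inference. *Quantitative Economics* 4, 453–481.

Hall, A. R., S. Han and O. Boldea (2012). Inference regarding multiple structural changes in linear models with endogenous regressors. *Journal of Econometrics* 170, 281–302.

Kaji, T. (2021). Theory of weak identification in semiparametric models. *Econometrica* 89, 733–763.

Kasenally, F., R. Guan and F. Windmeijer (2026). Two-sample IV: efficient estimation, overidentification testing, weak-instrument tests and inference. arXiv:2606.20240.

Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Annals of Statistics* 11, 486–497.

Lindsay, B. G. (1985). Using empirical partially Bayes inference for increased efficiency. *Annals of Statistics* 13, 914–931.

Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *Journal of Econometrics* 38, 301–339.

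Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

Strasser, H. (1996). Asymptotic efficiency of estimates for models with incidental nuisance parameters. *Annals of Statistics* 24, 879–901.

Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. *Annals of Statistics* 33, 2022–2041.

## Appendix: Proofs

**Notation.** Let $R=\operatorname{diag}(I_{p_1},|\pi|I_{p_2})$, so that $P=UR$. Let $\mathsf L_i=L(U,\Omega_i)=RL_i$, with last $p_2$ rows $\mathsf L_{x,i}$. Note that $M_i=M(U,\Omega_i)$. Put $\eta_i=\xi_{x,i}$ and $\epsilon_i=\xi_{y,i}-B_i\eta_i$. By (3.1), the vectors $\eta_i$, $\mathsf L_i\epsilon_i$ and $M_i\epsilon_i$ are independent.

Set $\beta_i=\sqrt{\lambda_i}(1+|\theta_{x,i}|)$ and $\kappa_i=\mu^{-1}+(1-s_i)\beta_i$. Since $(1-s_i)\sqrt{\lambda_i}\le1/\mu$,
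$$\sqrt{\lambda_i}\|D_i\|\le C\beta_i,\qquad\sum\beta_i^2\le C,\qquad\kappa_i\le C,\qquad\sum\lambda_i\kappa_i^2\le C/\mu^2.\tag{A.1}$$
Let $a_i=n_i^{-1/2}R^{-1}c_i$, and rescale $c$ so that $\sum|a_i|^2=1$. Then $V_0$ is bounded above and away from zero, as are the eigenvalues of $J_0$ and $J_*$. The vector
$$b=d/\sqrt T=\sum\sqrt{\lambda_i}D_i'\mathsf L_i'a_i$$
is bounded. The symbols $O^*$ and $O_P^*$ denote orders up to a fixed power of $1+k$, so that $O_P^*(\varrho_T)=o_P(1)$.

**Lemma 1.** *Let $f_i(g)$ be independent smooth random functions on a fixed ball around zero in $\mathbb R^r$, whose derivatives have square-integrable suprema. Let $F=\sum(f_i-Ef_i)$ and $v_\alpha=\sup_g\sum_i\operatorname{Var}\partial^\alpha f_i(g)$. Then*
$$E\sup_g|F(g)|^2\le C\sum_{|\alpha|\le r}v_\alpha,\qquad E\sup_g|F(g)-F(0)|^2\le C\sum_{1\le|\alpha|\le r+1}v_\alpha.$$

*Proof.* Sobolev's inequality gives $\sup|F|^2\le C\sum_{|\alpha|\le r}\int|\partial^\alpha F|^2$. Take expectations and use independence. For the second bound, apply the first to $\nabla F$. $\square$

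**• Proof of Theorem 1:**

*Step 1: representation.* Write a trial value as $\tilde\pi=\pi+g/\sqrt T$. By Assumption 3, $\bar g=\sqrt T(\bar\pi-\pi)=O_P(1)$. It therefore suffices to work uniformly over $g$ in an arbitrary fixed ball. We have $P(\tilde\pi)=U(g)R$ with $U(g)=U+[0,\operatorname{unvec}g]/\mu$, and
$$z_i(\tilde\pi)=P(\tilde\pi)\theta_i+n_i^{-1/2}\hat w_i(g),$$
$$\hat w_i(g)=\sqrt{n_i}\,[I,-\hat B_i](\hat\gamma_i-\gamma_i)-\sqrt{\lambda_i}(\theta_{x,i}'\otimes I-\hat B_i)g.$$

Define ideal versions of all quantities by replacing $\hat\Sigma_i$ with $\Sigma_i$, and $\sqrt{n_i}(\hat\gamma_i-\gamma_i)$ with $\xi_i$. Thus $w_i(g)=\epsilon_i-\sqrt{\lambda_i}D_ig$. Let $\mathsf L_i(g)$, $M_i(g)$, $s_i(g)$ and $\chi_i(g)$ be evaluated at $\tilde\pi$. The ideal version of $s_i\hat\theta_{x,i}(\tilde\pi)$ is
$$\zeta_i(g)=s_i(g)\theta_{x,i}+\frac{s_i(g)}{\mu_i}\mathsf L_{x,i}(g)w_i(g),$$
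where $s_i(g)/\mu_i\le C(1-s_i)$. Put $\varphi_i(g)=\varphi(\chi_i(g),\zeta_i(g))$.

With probability tending to one, $\max_i\Delta_i$ is small. The feasible and ideal versions of $w_i$, $\mathsf L_i$, $M_i$, $\chi_i$ and $\zeta_i$ then differ by at most $C\Delta_i(1+|\xi_i|)$. For nonrandom weights with $\sum\alpha_i^2\le C$, Cauchy–Schwarz gives
$$\sum|\alpha_i|\Delta_i(1+|\xi_i|)^2=O_P(\varrho_T).$$
Every sum below has such weights, so passing to ideal versions costs $O_P^*(\varrho_T)$.

Now consider derivatives in $g$ of any fixed positive order. Those of $\mathsf L_i(g)$ and $M_i(g)$ are $O(1/\mu)$. Those of $s_i(g)$ are $O(s_i(1-s_i)/\mu)$, and $s_i/\mu\le\sqrt{\lambda_i}$. Hence those of $(\chi_i(g),\zeta_i(g))$ are $O(\kappa_i(1+|\epsilon_i|))$. By the chain rule and the Lipschitz property of $\varphi$,
$$\|\partial^\alpha\varphi_i(g)\|_4=O^*(\kappa_i)\quad(|\alpha|\ge1),\qquad\|\varphi_i(g)-E\varphi_i(g)\|_4=O^*(1-s_i).\tag{A.2}$$
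The same bounds hold for $\nabla\varphi_i(g)$.

*Step 2: the moments.* The ideal version of $\sqrt T\hat m$ is $m(\bar g)$, where
$$m(g)=\sum\sqrt{\lambda_i}\,\varphi_i(g)\otimes M_i(g)w_i(g).$$
Let $\Gamma=\sum\lambda_iE\varphi_i(0)\otimes M_iD_i$. For fixed $g$, (3.1) makes $\varphi_i(g)$ independent of $M_i(g)\epsilon_i$. So, by (A.1) and (A.2),
$$Em(g)=-\sum\lambda_iE\varphi_i(g)\otimes M_i(g)D_ig=-\Gamma g+O^*(1/\mu).$$

Each derivative of positive order of the $i$th summand has standard deviation $O^*(\sqrt{\lambda_i}\kappa_i)$. For terms in which $\varphi_i$ or $M_i$ is differentiated, this follows from the derivative bounds of Step 1. The only other term is $-\lambda_i\varphi_i(g)\otimes M_i(g)D_i$, for which it follows from the second bound in (A.2). Lemma 1 gives
$$\sqrt T\hat m=m(0)-\Gamma\bar g+O_P^*(\varrho_T).\tag{A.3}$$

*Step 3: the weights.* Let $W^\circ=\sum\lambda_i\varphi_i(0)\varphi_i(0)'\otimes M_i$ and $W=EW^\circ$. The ideal version of $\hat\Gamma$ is the value at $\bar g$ of
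$$\sum\lambda_i\varphi_i\otimes M_iD_i+\frac1\mu\sum\sqrt{\lambda_i}\Big[\varphi_i(\mathsf L_{x,i}w_i)'-\frac{s_i(g)}{\mu_i}\nabla\varphi_i\,\mathsf L_{x,i}\Omega_i\mathsf L_{x,i}'\Big]\otimes M_i,$$
where $\varphi_i$, $M_i$, $\mathsf L_{x,i}$ and $w_i$ depend on $g$.

By Gaussian integration by parts, the bracket has mean $-\sqrt{\lambda_i}E\varphi_i(\mathsf L_{x,i}D_ig)'$. The sum multiplying $1/\mu$ therefore has mean $O^*(1)$. Its centered part is uniformly $O_P^*(1)$ by Lemma 1.

In the first sum, and in $\hat W$, moving $g$ to zero costs
$$O^*(1)\sum\sqrt{\lambda_i}\beta_i\kappa_i(1+|\epsilon_i|)=O_P^*(1/\mu).$$
At $g=0$, both sums have variance $O^*(\sum\lambda_i\kappa_i^2)$ by (A.2). Hence
$$\hat\Gamma-\Gamma,\quad\hat W-W,\quad W^\circ-W\quad\text{are all }O_P^*(\varrho_T).\tag{A.4}$$

Put $\Lambda=\Gamma'(W+I/k)^{-1}$, $J_k=J_0+\Lambda\Gamma$ and $\Upsilon=J_0+\Lambda W\Lambda'$. Then $J_0\le\Upsilon\le J_k$. Let $E_T$ denote expectation under (4.1), with $(G_T,U)$ in place of $(G,U_\infty)$. For $x\in\mathbb R^{kq}$, let $F_x=(\varphi'\otimes I_q)x$. Maximizing a quadratic gives
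$$h'(J_k-J_0)h=\max_x\left\{E_T[2F_x'MDh-F_x'MF_x]-|x|^2/k\right\}.\tag{A.5}$$
In particular, $J_k\le J_*$.

*Step 4: conclusion.* The regularized inverses have norm at most $k$. By (A.3) and (A.4), the terms in $\bar g$ cancel in the definition of $\hat\pi$, leaving
$$\hat g=\sqrt T(\hat\pi-\pi)=J_k^{-1}N+o_P(1),\qquad N=\sum\sqrt{\lambda_i}\Xi_i^{-1}\eta_i+\Lambda m(0).$$
Since $\operatorname{Var}N=\Upsilon$, we have $\hat g=O_P(1)$.

The ideal version of $c'(\hat\theta-\theta)$ is $\sum a_i'\mathsf L_i(\hat g)w_i(\hat g)$. Applying Lemma 1 to $\sum a_i'\mathsf L_i(g)\epsilon_i$ gives
$$c'(\hat\theta-\theta)=\sum a_i'\mathsf L_i\epsilon_i-b'J_k^{-1}N+o_P(1).$$
The first sum is exactly $\mathcal N(0,V_0)$. Conditionally on all the $\mathsf L_i\epsilon_i$, the vector $N$ is centered normal with variance $J_0+\Lambda W^\circ\Lambda'=\Upsilon+o_P(1)$. Taking characteristic functions proves asymptotic normality with
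$$\sigma^2(c)=V_0+b'J_k^{-1}\Upsilon J_k^{-1}b\le V(c;J_k)\le V(c;J_0).\tag{A.6}$$

For the standard error, $\bar V_0/V_0\to1$ in probability. The ideal version of $\bar d/\sqrt T$ is
$$\sum\sqrt{\lambda_i}D_i'\mathsf L_i(\bar g)'a_i+\frac1\mu\sum\mathsf L_{x,i}(\bar g)w_i(\bar g)\otimes\mathsf L_i(\bar g)'a_i.$$
The first sum is $b+O_P(1/\mu)$. As a function of $g$, the second sum has bounded mean, so it is uniformly $O_P(1)$ by Lemma 1. Together with (A.4), this gives $\hat\sigma/\sigma\to1$ in probability. $\blacksquare$

**• Proof of Theorem 2:**

*Part (i).* We bound the maximal risk below by a Bayes risk. The matrices $P$, $L_i$, $M_i$, $C_i$ and the types are evaluated at $\pi^*$.

*Step 1: redrawing the coefficients of weak regimes.* Since $G_T\to G$, we can couple an index $\mathbf i$, drawn with probabilities $\lambda_i$, with $(\chi^\dagger,\theta_x^\dagger)\sim G$ so that
$$(\chi_{\mathbf i},\theta^*_{x,\mathbf i})-(\chi^\dagger,\theta_x^\dagger)=o_P(1).$$
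Choose $\omega_T\to0$ so slowly that $\omega_T\mu\to\infty$ and $s_{\mathbf i}-s^\dagger=o_P(\omega_T)$. Call regime $i$ *weak* if $s_i\le1-\omega_T$. With probability tending to one, $\mathbf i$ is weak exactly when $s^\dagger<1$. Weak regimes have
$$\mu_i\le1/\omega_T,\qquad\lambda_i\le(\omega_T\mu)^{-2}\to0.\tag{A.7}$$

Independently for each weak $i$, draw $\chi_i^\dagger$ from the law of $\chi^\dagger$ given $\mathbf i=i$. Then draw $\vartheta_{x,i}$ from $G(\cdot\mid\chi_i^\dagger)$. For the other regimes, set $\vartheta_{x,i}=\theta^*_{x,i}$. In all regimes, set
$$\vartheta_{z,i}=\theta^*_{z,i}+C_{zx,i}C_{xx,i}^{-1}(\vartheta_{x,i}-\theta^*_{x,i}).$$
With this choice, the $x$ block of an observation $Y_i^0\sim\mathcal N(\vartheta_i,C_i)$ is sufficient for $\vartheta_i$. Also $|\sqrt{n_i}R(\vartheta_i-\theta_i^*)|\le C\mu_i$.

The law of $(\chi_{\mathbf i},\vartheta_{x,\mathbf i})$ tends to $G$. The draws are bounded and independent, so (A.7) and Chebyshev's inequality give
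$$\mathcal W_2(G_T(\vartheta),G)=o_P(1),\qquad b(\vartheta)-b_0=o_P(1),\qquad c'\vartheta-t_0=O_P(1/\omega_T),\tag{A.8}$$
where $b_0=Eb(\vartheta)$ and $t_0=Ec'\vartheta$.

*Step 2: the prior.* Draw $(t,h)\sim\mathcal N(0,vI_{1+qp_2})$ independently, with $v$ fixed. Let $\dot\theta_i=C_ic_i/V_0$, so that $c'\dot\theta=1$. Set
$$\pi=\pi^*+\frac h{\sqrt T},\qquad\theta_i=\vartheta_i+(t+t_0-c'\vartheta)\dot\theta_i-\frac{L_iD_i(\vartheta_i)h}{\sqrt T}.$$
Since $|\dot\theta_{x,i}|\le C|a_i|/\mu_i$, (A.8) implies
$$\sum\lambda_i|\theta_{x,i}-\vartheta_{x,i}|^2=O_P((\omega_T\mu)^{-2})=o_P(1).\tag{A.9}$$
Hence $(\theta,\pi)\in\mathcal N_T(\varepsilon)$ with probability tending to one. Moreover,
$$c'\theta=t_0+t-b_0'h+o_P(1),\qquad V(c;J_G)=V_0+b_0'J_G^{-1}b_0+o_P(1).$$
The loss is bounded, continuous and monotone, so these remainders change the Bayes risk by $o(1)$, uniformly over estimators.

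*Step 3: reduction to a Gaussian shift.* Let $z_i=\hat\delta_i-B_i(\hat\pi_i-\pi^*)$. It is independent of $\hat\pi_i$, and
$$z_i\sim\mathcal N\big(P\theta_i+D_i(\theta_i)h/\sqrt T,\ \Omega_i/n_i\big).$$
By (A.9), replacing $D_i(\theta_i)$ with $D_i(\vartheta_i)$ changes the joint law of parameters and data by $o(1)$ in total variation. We make this replacement.

Write $M_i=N_iN_i'$ with $N_i'\Omega_iN_i=I_{q-p}$. The sufficient statistics split into three blocks, which are independent given the parameters:
$$\sqrt{n_i}(\hat\pi_i-\pi^*)\sim\mathcal N(\sqrt{\lambda_i}h,\Xi_i),$$
$$\sqrt{n_i}N_i'z_i\sim\mathcal N(\sqrt{\lambda_i}N_i'D_i(\vartheta_i)h,I),$$
$$L_iz_i\sim\mathcal N\big(\vartheta_i+(t+t_0-c'\vartheta)\dot\theta_i,C_i\big).$$

Take independent $Y_i^0\sim\mathcal N(\vartheta_i,C_i)$ and $S\sim\mathcal N(t,V_0)$. The vector $Y^0+(S+t_0-c'Y^0)\dot\theta$ has the same mean and variance as the third block. So the Bayes risk can only fall if we replace that block by $S$ and $\mathcal Y=(Y_i^0,\chi_i^\dagger)_i$. The law of $\mathcal Y$ does not involve $(t,h)$.

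Given $\mathcal Y$, the $\vartheta_i$ are independent. Let $\tilde D_i=E[D_i(\vartheta_i)\mid\mathcal Y]$ and
$$x_i=\sqrt{\lambda_i}N_i'(D_i(\vartheta_i)-\tilde D_i)h.$$
This vector vanishes unless $i$ is weak. For fixed $h$, it has conditional mean zero and norm $O(\sqrt{\lambda_i})$. Let $x_i^\ast$ be a conditionally independent copy. The chi-squared divergence of the law of $x_i+\mathcal N(0,I)$ from $\mathcal N(0,I)$ is
$$E[\exp(x_i'x_i^\ast)\mid\mathcal Y]-1=O(\lambda_i^2).$$
By (A.7), these divergences sum to $o(1)$. After integrating out $\vartheta$, we may therefore replace $D_i(\vartheta_i)$ with $\tilde D_i$ in the second block. Dominated convergence extends this from fixed $h$ to the prior.

Conditionally on $\mathcal Y$, we now have a Gaussian shift experiment for $(t,h)$. Its information is $\operatorname{diag}(V_0^{-1},\tilde J)$, where
$$\tilde J=J_0+\sum\lambda_i\tilde D_i'M_i\tilde D_i.$$

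*Step 4: the information.* By (A.7), $\tilde J-E\tilde J=o_P(1)$. Also
$$E\tilde J=E[\Xi_{\mathbf i}^{-1}+\tilde D_{\mathbf i}'M_{\mathbf i}\tilde D_{\mathbf i}].$$
We evaluate the limit on two events, ignoring sets of vanishing probability.

On $\{s^\dagger=1\}$, regime $\mathbf i$ is not weak. Hence $\tilde D_{\mathbf i}=D_{\mathbf i}(\theta^*_{\mathbf i})$, in agreement with $D^G=D$ in (4.2).

On $\{s^\dagger<1\}$, the matrix $\tilde D_{\mathbf i}$ is a posterior mean under the prior $G(\cdot\mid\chi^\dagger)$. Its signal $s_{\mathbf i}Y^0_{x,\mathbf i}$ has the form (4.1), with $(\chi_{\mathbf i},U)$ in place of $(\chi^\dagger,U_\infty)$. The noise is nondegenerate when $s<1$. By Bayes' formula, the first two moments of the posterior mean are then continuous in $(\chi,U)$ for each fixed bounded prior.

Bounded convergence gives $E\tilde J\to J_G$.

The posterior of $t-b_0'h$ is normal, with variance
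$$(V_0^{-1}+v^{-1})^{-1}+b_0'(J_G+I/v)^{-1}b_0+o_P(1).$$
By Anderson's lemma, the posterior mean minimizes the posterior loss. Letting $T\to\infty$ and then $v\to\infty$ proves (i).

*Part (ii).* Fix $h$, and fix an $\mathbb R^q$-valued trigonometric polynomial $F(\chi,\zeta)$ with rational frequencies. For large $k$, $F=F_x$ with $|x|$ fixed. By (A.5) and $\mathcal W_2$ convergence,
$$\liminf h'(J_k-J_0)h\ge E[2F'MDh-F'MF]=E[2F'MD^Gh-F'MF].$$
Such polynomials are dense in $L^2$ of the law of $(\chi,\zeta)$. Indeed, a function orthogonal to all of them defines a finite signed measure with zero Fourier transform. Letting $F\to D^Gh$ gives $\liminf h'J_kh\ge h'J_Gh$.

The matrices are bounded, so $J_k\ge J_G-o(1)I$, and (A.6) proves the variance bound. This bound and Theorem 1 hold along every sequence in $\mathcal N_T(\varepsilon_T)$ with $\varepsilon_T\to0$. A diagonal argument gives the minimax statement. $\blacksquare$

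**• Proof of Corollary 1:**

(i) Here $s=1$ almost surely, so $\zeta=\theta_x$ and the correction in (4.2) is zero.

(ii) Let $u$ be uniform on $(0,1]$, and define $\mathbf i$ by $\tau_{\mathbf i-1}<u\le\tau_{\mathbf i}$. By Helly's selection theorem, $\theta_{x,\mathbf i}$ converges along a subsequence to a function of $u$. Also $(1-s_{\mathbf i})|\tau_{\mathbf i}-u|\le1/\mu$. So, under $G$, $\theta_x$ is a function of $\tau$ on $\{s<1\}$, and it equals $\zeta$ on $\{s=1\}$. The correction is again zero.

For (iii) and (iv), note that $\lim J_0\le J_G\le\lim J_*$. It suffices to show that $V(c;J_0)/V(c;J_*)\to1$, which also proves the claim about $k=0$.

(iii) If $q=p$, then $M_i=0$. In the Kronecker case, $D_i=\phi_i'\otimes I$ for some vector $\phi_i$, and $L_i=(P'QP)^{-1}P'Q$. Also $J_0=A\otimes Q$ for some matrix $A$. Thus $J_0^{-1}d=\operatorname{vec}H$, where the columns of $H$ lie in the span of $P$. It follows that $M_iD_iJ_0^{-1}d=M_iH\phi_i=0$, and so $J_*^{-1}d=J_0^{-1}d$.

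(iv) By Cauchy–Schwarz, $|b|^2\le C\sum_{i:c_i\ne0}\beta_i^2\to0$. $\blacksquare$

**• Proof of Theorem 3:**

Let $o_{1i}=\hat\delta_i-P(\hat\pi_i)\theta_i$ and $o_{2i}=\hat\pi_i-\pi$. These are the TSGMM moments, up to multiplication by the sample second moments of the instruments. So $V_{TSGMM}$ is the GLS variance of $\dot\theta$ in the linear model
$$o_{1i}=P\dot\theta_i+n_i^{-1/2}(\epsilon_i-D_i\eta_i),\qquad o_{2i}=\dot\pi+n_i^{-1/2}\eta_i.\tag{A.10}$$

(i) The variable $o_{1i}+D_io_{2i}$ has mean $P\dot\theta_i+D_i\dot\pi$ and variance $\Omega_i/n_i$, and it is independent of $o_{2i}$. By partitioned regression, the GLS estimator $\check\pi$ of $\dot\pi$ has variance $(TJ_*)^{-1}$ and is uncorrelated with the $L_i\epsilon_i$. The GLS estimator of $\dot\theta_i$ is $L_i(o_{1i}+D_io_{2i}-D_i\check\pi)$. This gives (3.2) with $J=J_*$.

(ii) The linear term of split-sample GMM is $L(P,\Psi_i)o_{1i}$. That of TS2SLS is
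$$L(P,Q_i^{-1})\big[o_{1i}+(\theta_{x,i}'\otimes I)(o_{2i}-\tilde o_2)\big],\qquad\tilde o_2=\sum_j\Big[I\otimes\Big(\sum_ln_lQ_l\Big)^{-1}n_jQ_j\Big]o_{2j}.$$
Both are linear and unbiased for $\dot\theta_i$ in (A.10), so Aitken's theorem applies.

(iii) A linear unbiased estimator has minimal variance if and only if its covariance with the observations lies in the space of possible means. The covariances of $\sum_jc_j'L(P,\Psi_j)o_{1j}$ with $o_{1i}$ and $o_{2i}$ are
$$n_i^{-1}P(P'\Psi_i^{-1}P)^{-1}c_i\qquad\text{and}\qquad-\mathcal K_ic_i.$$
They have the form $(P\dot\theta_i,\dot\pi)$ exactly when $\mathcal K_ic_i$ does not depend on $i$. For $K=2$, the null space of the variance difference is therefore that of $[\mathcal K_1,-\mathcal K_2]$. $\blacksquare$

**• Proof of Proposition 1:**

Take $\Sigma_i=(I\otimes Q_i^{-1})S_i(I\otimes Q_i^{-1})$. Let $j=0$ in case (i) and $j=\lceil\log^2T\rceil$ in case (ii). Let $\lesssim$ hide fixed powers of $1+j$.

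In case (ii), replace the observations by their approximants $F_{ij}$, at a cost smaller than every power of $T$. The approximants are $j$-dependent, stationary within regimes and independent across regimes. The first $j$ dates of a regime contribute $\lesssim1$ in norm to each sum.

For $r\ge2$, a sum of $n$ centered $O(j)$-dependent variables with $L^r$ norms $\lesssim1$ has $L^r$ norm $\lesssim\sqrt n$. To see this, split it into sums of independent terms and apply the Marcinkiewicz–Zygmund inequality. Hence $\hat Q_i-Q_i$ and $n_i^{-1}\sum h_t$ are $\lesssim n_i^{-1/2}$ in $L^4$. The estimator of $S_i$ based on the true errors has $L^2$ error of the same order.

By a union bound, with probability tending to one all the $\hat Q_i^{-1}$ are bounded and
$$|\hat\gamma_i-\gamma_i|\le\min\Big\{1,\ C\Big|n_i^{-1}\sum h_t\Big|\Big\}\quad\text{for all }i.$$
On this event, using residuals changes $\hat S_i$ by at most $|\hat\gamma_i-\gamma_i|$ times a variable with $L^4$ norm $\lesssim1$. So, on this event, both
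$$\hat\Sigma_i-\Sigma_i\qquad\text{and}\qquad\sqrt{n_i}(\hat\gamma_i-\gamma_i)-(I\otimes Q_i^{-1})n_i^{-1/2}\sum h_t$$
are $\lesssim n_i^{-1/2}$ in $L^2$.

It remains to couple $n_i^{-1/2}\sum h_t$ with a $\mathcal N(0,S_i)$ vector. We use the following result of Bonis (2020): for i.i.d. centered vectors $x_1,\dots,x_n$ of fixed dimension and identity variance,
$$\mathcal W_2\Big(n^{-1/2}\sum x_l,\ \mathcal N(0,I)\Big)\le C(E|x_1|^4/n)^{1/2}.$$
In case (i), this gives $L^2$ error $O(n_i^{-1/2})$.

In case (ii), use blocks of length $\lfloor\sqrt{n_i}\rfloor$ separated by gaps of length $j$. The omitted dates contribute $\lesssim n_i^{-1/4}$ to the normalized sum in $L^2$. So the variance of the retained sum is within $\lesssim n_i^{-1/4}$ of $S_i$. The standardized block sums are i.i.d. with fourth moments $\lesssim1$, and their number is of order $\sqrt{n_i}$. The coupling error is therefore $\lesssim n_i^{-1/4}$.

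The couplings can be made independently across regimes. Summing the squared errors over $i$ completes the proof. $\blacksquare$

**• Proof of Proposition 2:**

Here $\Xi_i=1$, $\Omega_i=1-\rho^2$, $D_i=-\rho$ and $M_i=0$. The MSGMM limits follow from Theorem 1 and (A.6).

Let $\nu=\mu/\sqrt K$, $\bar\eta=K^{-1}\sum\eta_i$ and $\mathsf u_i=\epsilon_i+\rho\eta_i$. Minimizing the TSGMM criterion gives
$$\hat\theta_i=\frac{\hat\delta_i-\tilde\rho_i(\hat\pi_i-\bar\pi)}{\hat\pi_i},$$
where $\tilde\rho_i$ is the covariance of $u_t$ and $v_t$ used in the weighting matrix.

(i) The split-sample first step has error $\mathsf u_i/(\nu+\eta_i)$, so $\tilde\rho_i=\rho-\mathsf u_i/(\nu+\eta_i)$. Therefore
$$\hat\theta_i-\theta_i=\frac{\epsilon_i+\rho\bar\eta}{\nu+\eta_i}+\frac{\mathsf u_i(\eta_i-\bar\eta)}{(\nu+\eta_i)^2}.$$
Since $\nu\sim\sqrt K/\kappa$, we have $\max_i|\eta_i|=o_P(\nu)$. Multiply by $\mu/K=\nu/\sqrt K$ and sum over $i$. Conditioning on the $\eta_i$ shows that the first terms sum to $K^{-1/2}\sum\mathsf u_i+o_P(1)$. By the law of large numbers, the second terms sum to $\kappa\rho+o_P(1)$.

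(ii) With $\tilde\rho_1=\rho$, only the first term is present. It converges to $\epsilon_1/(\nu+\eta_1)$, a ratio of independent nondegenerate normal variables, which has no mean. $\blacksquare$
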